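\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\T}{\mathsf{T}}

\title{Denoising near a saddle-node bifurcation:\\ a proof by averaging the action}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Electrical coupling protects the rest state of excitable cells from noise.
A theorem of Medvedev and Zhuravytska measures this effect for planar cells with
nondegenerate additive noise of small intensity $\sigma$, close to a saddle-node
bifurcation whose critical direction is damped by the coupling. If one cell leaves the
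basin of its rest state in time $\exp\{C/\sigma^2\}$ on the logarithmic scale, then a
strongly coupled connected network of $n$ cells needs time $\exp\{nC/\sigma^2\}$.

We derive this theorem from one elementary inequality: for a path of small action that
starts in synchrony, averaging over the cells does not increase the action per cell.
The proof applies to the original equations. It requires no reduction of the network to
a center manifold, no gradient structure, and no minimization of a potential. The
admissible distance to the bifurcation may depend on $n$. We show that this dependence
cannot be avoided in general, and that it disappears under global bounds on the
derivatives of the vector field.
\end{abstract}

\section{Introduction}

Many excitable cells exchange current with their neighbors through gap junctions.
Besides synchronizing the cells, this current weakens the effect of the independent
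fluctuations acting on them. Sherman, Rinzel, and Keizer used this effect to
explain why pancreatic $\beta$-cells burst in islets and spike irregularly in
isolation \cite{SRK88,SR91}. Noise cuts short the silent phase of a single cell,
whereas a cluster remains at rest long enough to complete it.

Medvedev and Zhuravytska expressed this explanation in terms of exit times
\cite[Theorem~3.2]{MZ}. Near a saddle-node bifurcation of the fast subsystem, strong
coupling of $n$ cells multiplies the exponent of the exit time from the basin of the rest
state by $n$. Their argument reduces the network to a center manifold, drops the higher
order terms, and writes what remains as a gradient system. The exponent is then obtained
from the minimum of the potential on the boundary of a cube, which is located in the
companion paper \cite{MZg}. A potential also underlies the earlier analysis of
synchronous transitions in a ring of bistable units by Berglund, Fernandez, and Gentz
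\cite{BFG}.

The goal of this paper is to prove the theorem by comparing the two exponents without
computing either of them. Each exponent is the least action needed to escape. The network
can escape by making all cells follow the same path, so its exponent is at most $n$ times
that of a cell. For the converse, we average an escape path of the network over the cells.
Spreading the cells apart can help their mean to escape, but only through a quadratic
term. When the action is small, as it is near the bifurcation, the spread costs more than
it saves. Since no terms are dropped, we obtain the exact factor $n$ for the original
equations and their actual basins of attraction.

Several ingredients come from earlier work. The closest is that of Tabareau, Slotine, and
Pham \cite{TSP}, who viewed the mean of a network as a single cell perturbed by a Taylor
remainder and bounded the expectation of this remainder. The splitting into the mean and
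the deviations is also used, with the remainder neglected, in \cite[Section~4]{MZ} and by
Ishii and Kori \cite{IK}. Contraction of the deviations under strong coupling is standard
\cite{WS}. Our contribution is Lemma~\ref{average}, which absorbs the remainder into the
action with no loss. The passage from actions to exit times follows Freidlin and Wentzell
\cite{FW}.

Section~\ref{model} describes the model and states the textbook facts that we use.
The theorem is stated and proved in Section~\ref{denoising}. In Section~\ref{size}, two
examples clarify the role of the size of the network. Section~\ref{discussion} contains
concluding comments.

\section{The model}\label{model}

\subsection{The single cell}
With its slow variable frozen, a cell obeys
\begin{equation}\label{cell}
\dot x=f(x,\mu)+\sigma\dot w,\qquad x=(x_1,x_2)\in\R^2 .
\end{equation}
Here $x_1$ is the voltage, $x_2$ is a gating variable, $f$ is smooth, $w$ is a standard
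planar Brownian motion, and $\mu$ is the distance of the slow variable from its bifurcation
value. The noise matrix $\mathrm{diag}(\sigma,k\sigma)$, $k>0$, of \cite[Section~3.1]{MZ}
is brought to this form by rescaling $x_2$. We usually omit $\mu$ from the notation.
The word \emph{orbit} always refers to the equations with $\sigma=0$.

Suppose that $f(0,0)=0$ and that $A=D_xf(0,0)$ has eigenvalues $0$ and $-\lambda<0$.
Choose nonzero vectors with $Ae=0$, $p^\T A=0$, $q^\T A=-\lambda q^\T$, and $p^\T e=1$.
Let $J=\mathrm{diag}(1,0)$. As in \cite{MZ,MZg}, we assume
\begin{equation}\label{nondeg}
a_1=\tfrac12\,p^\T D_x^2f(0,0)(e,e)>0,\qquad
a_2=-p^\T\partial_\mu f(0,0)>0,\qquad a_3=p^\T Je>0 .
\end{equation}
The signs of $a_1$ and $a_2$ only fix the orientations of $e$ and $\mu$. These two
conditions give the usual phase portrait of a planar saddle-node bifurcation
\cite[Chapters~3 and~5]{Kuz}.
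\begin{description}
\item[(SN)] There is a neighborhood $N_0$ of the origin that, for small $\mu>0$, contains
a hyperbolic sink $E$ and a saddle $S$, both tending to $0$ with $\mu$. Every forward orbit
that stays in $N_0$ converges to $E$ or $S$. Some orbit issuing from $S$ leaves $N_0$, and
this is also true for $\mu=0$, with $S=0$.
\end{description}
Since $ep^\T=\mathrm{Id}+A/\lambda$ and $A_{11}+A_{22}=-\lambda$, we have
$a_3=-A_{22}/\lambda$. Thus, the third condition says that the gating variable relaxes
when the voltage is clamped. It provides an open convex neighborhood $N$ of the origin and
constants $\kappa,K>0$ such that, for all small $\mu$,
\begin{equation}\label{bounds}
\partial f_2/\partial x_2\le-2\kappa,\qquad \|D_xf\|\le K,\qquad \|D_x^2f\|\le K
\qquad\text{on } N .
\end{equation}

\subsection{The coupled network}
Let $L$ be the Laplacian of a connected undirected graph on $n$ vertices with positive edge
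conductances. The matrix $L$ is symmetric, its rows sum to zero, and
$v^\T Lv\ge\mathfrak a|v|^2$ whenever $\sum_iv_i=0$, where $\mathfrak a>0$ is the algebraic
connectivity \cite{Fie}. The state $X=(x^{(1)},\dots,x^{(n)})$ of the network satisfies
\begin{equation}\label{net}
\dot X=b(X)+\sigma\dot W,\qquad b^{(i)}(X)=f(x^{(i)})-g\sum_jL_{ij}Jx^{(j)},
\end{equation}
where $g$ is the coupling strength and $W$ is a standard Brownian motion in $\R^{2n}$.
Write $\bE=(E,\dots,E)$ and $\bS=(S,\dots,S)$. The single cell is the case $n=1$, $L=0$,
in which all conditions on $g$ are void.

\subsection{The action}
The action of an absolutely continuous path $X(t)$, $0\le t\le T$, is
\[
I(X)=\frac12\int_0^T|u|^2\,dt,\qquad u=\dot X-b(X).
\]
For a path of a single cell, $b$ is replaced by $f$. Orbits have zero action. Within a
bounded set, a segment of length $r$ traversed at unit speed has action $O(r)$.

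We say that an event holds \emph{with high probability} if its probability tends to $1$
as $\sigma\to0$. Two results on large deviations will be used.
\begin{description}
\item[(LD1)] (Schilder; \cite[Theorem~5.2.3]{DZ}.) If $\frac12\int_0^T|u|^2dt<c$ and
$\rho>0$, then for small $\sigma$
\[
\Prob\Big\{\sup_{t\le T}\Big|\sigma W(t)-\int_0^tu\Big|<\rho\Big\}\ge\exp\{-c/\sigma^2\}.
\]
\item[(LD2)] (Freidlin and Wentzell; the lower bound in \cite[Theorem~5.7.11]{DZ}.)
Let $G$ be a bounded, open, connected, forward invariant set that contains a sink and whose
closure lies in the basin of this sink. Suppose that every path from the sink to
$\partial G$ has action at least $c$. Then, for every initial point in $G$ and every $h>0$,
the exit time from $G$ exceeds $\exp\{(c-h)/\sigma^2\}$ with high probability.
\end{description}

\section{The mechanism of denoising}\label{denoising}

Let $\B(E)$ and $\B(\bE)$ be the basins of attraction of the rest states of the cell and of
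the network. Denote by $\tau(\B(E),x_0)$ and $\tau(\B(\bE),X_0)$ the first exit times from
these basins for the solutions of \eqref{cell} and \eqref{net} that start at $x_0$ and
$X_0$. (An explosion counts as an exit.) As in \cite{MZ},
$\tau\asymp\exp\{C/\sigma^2\}$ means that, for every $h>0$, with high probability
\[
\exp\{(C-h)/\sigma^2\}<\tau<\exp\{(C+h)/\sigma^2\}.
\]

\begin{thm}[{cf.\ \cite[Theorem~3.2]{MZ}}]\label{main}
Assume \eqref{nondeg}, and put $\gamma=K+\kappa+K^2/\kappa$. For every $n$ there is
$\mu_0>0$ with the following property. For $0<\mu<\mu_0$, every connected network of $n$
cells with $g\ge\gamma/\mathfrak a$, and all $x_0\in\B(E)$ and $X_0\in\B(\bE)$,
\begin{equation}\label{result}
\tau(\B(E),x_0)\asymp\exp\Big\{\frac{C}{\sigma^2}\Big\}
\qquad\text{and}\qquad
\tau(\B(\bE),X_0)\asymp\exp\Big\{\frac{nC}{\sigma^2}\Big\},
\end{equation}
where $C>0$ depends only on $f(\cdot,\mu)$. If \eqref{bounds} holds with $N=\R^2$, then
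$\mu_0$ can be chosen independently of $n$.
\end{thm}

\begin{rem}
The sign of $a_3$ is essential. For $r>0$, we have $\det(A-rJ)=r\lambda a_3$. Hence, if
$a_3<0$, strong coupling makes $\bE$ unstable.
\end{rem}

We first prove the averaging inequality, then use it to compare the costs of escape, and
finally identify these costs with the exponents in \eqref{result}. Throughout the proof,
$g\mathfrak a\ge\gamma$.

\subsection{Averaging over the cells}
Define the mean and the spread of $X\in\R^{2n}$ by
\[
\bar x=\frac1n\sum_ix^{(i)},\qquad s(X)=\frac1n\sum_i|\xi^{(i)}|^2,\qquad
\xi^{(i)}=x^{(i)}-\bar x .
\]
The same notation is used for other vectors in $\R^{2n}$. On $N^n$ we have
\begin{equation}\label{two}
|\bar b(X)-f(\bar x)|\le Ks\qquad\text{and}\qquad\nabla s\cdot b\le-2\kappa s .
\end{equation}
For the first inequality, expand $f(x^{(i)})$ about $\bar x$. Both the linear terms and the
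coupling cancel in the mean. For the second, \eqref{bounds} gives
\[
z^\T D_xf\,z\le Kz_1^2+2K|z_1z_2|-2\kappa z_2^2\le\gamma z_1^2-\kappa|z|^2,\qquad z\in\R^2 .
\]
Therefore, with $v=(\xi_1^{(1)},\dots,\xi_1^{(n)})$,
\[
\frac n2\,\nabla s\cdot b=\sum_i\xi^{(i)}\cdot\big(f(x^{(i)})-f(\bar x)\big)-g\,v^\T Lv
\le(\gamma-g\mathfrak a)|v|^2-\kappa ns\le-\kappa ns .
\]
In particular, $\bE$ is a sink: the linearization at $\bE$ acts as $D_xf(E)$ on the mean
and contracts the deviations.

The next lemma is responsible for the factor $n$.

\begin{lem}\label{average}
Let $X(t)$ be a path in $N^n$ with $s(X(0))=0$ and $I(X)\le n\kappa^3/(18K^2)$. Then
\[
nI(\bar x)\le I(X)\qquad\text{and}\qquad\max_t s(X(t))\le\frac{2I(X)}{n\kappa}.
\]
\end{lem}
\begin{proof}
Put $u=\dot X-b(X)$ and $M=K\kappa^{-3/2}$, and define $\alpha,\beta\ge0$ by
$\alpha^2=\int|\bar u|^2dt$ and $\beta^2=\int s(u)\,dt$. Then
\[
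\alpha^2+\beta^2=2I(X)/n\le(3M)^{-2}.
\]
By \eqref{two} and the Cauchy--Schwarz inequality, $s=s(X(t))$ satisfies
\[
\dot s\le-2\kappa s+2\sqrt{s\cdot s(u)}\le-\kappa s+s(u)/\kappa .
\]
Integration gives $\max s\le\beta^2/\kappa$, which proves the second claim, and
$\int s\,dt\le\beta^2/\kappa^2$. Multiplying these bounds, we get
$\|Ks\|_{L^2}\le M\beta^2$. By \eqref{two} again,
$|\dot{\bar x}-f(\bar x)|\le|\bar u|+Ks$. Since $M\alpha,M\beta\le1/3$,
\[
2I(\bar x)\le(\alpha+M\beta^2)^2=\alpha^2+\beta^2\,(2M\alpha+M^2\beta^2)
\le\alpha^2+\beta^2 .\qedhere
\]
\end{proof}

\subsection{The cost of escape}
We measure the cost of escape using a small box about the rest state. For $\delta>0$, let
\[
\eta=p^\T\bar x,\quad\zeta=q^\T\bar x,\qquad
H_1=-\eta/\delta,\quad H_2=\zeta^2/\delta^3,\quad H_3=s/\delta^3,
\]
\[
Q_n=\{X:\ \eta\le\delta,\ \ H_1,H_2,H_3\le1\},\qquad\Gamma=Q_n\cap\{\eta=\delta\}.
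\]
Thus, $X\in Q_n$ if and only if $\bar x\in Q_1$ and $s\le\delta^3$. In $Q_n$ we have
$|x^{(i)}|\le|\bar x|+\sqrt{n\delta^3}$, so for small $\delta$
\begin{equation}\label{inclusion}
Q_1\subset N_0\cap N\qquad\text{and}\qquad Q_n\subset N^n .
\end{equation}
For $0\le\mu\le\delta^3$, Taylor's formula and \eqref{two} show that along orbits in $Q_n$
\[
\dot\eta=a_1\eta^2+O(\delta^{5/2}),\qquad\dot\zeta=-\lambda\zeta+O(\delta^2),\qquad
\dot s\le-2\kappa s,
\]
with constants independent of $\mu$ and of the network. Fix $\delta$ small. Then
$\dot\eta>0$ on $\Gamma$, and $\dot H_j$ is bounded above by a negative constant wherever
$H_j\ge1/2$. Also, $n|\nabla H_j|^2$ is bounded on $Q_n$ in terms of $\delta$, $p$, and
$q$. Hence there is $\nu>0$, depending only on $f$ and $\delta$, such that
\begin{equation}\label{inward}
\nabla H_j\cdot b+\nu n|\nabla H_j|^2<0\quad\text{on }Q_n\cap\{H_j\ge1/2\},\qquad j=1,2,3 .
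\end{equation}
In particular, an orbit starting in $Q_n$ leaves $Q_n$ if and only if it meets $\Gamma$.

Let $U(X)$ be the infimum of the action over all paths from $X$ to the complement of $Q_n$,
and put $C_n=U(\bE)$. The function $U$ is continuous, because short segments have small
action. It does not decrease along orbits, because they have zero action.

\begin{lem}\label{cost}
For all sufficiently small $\mu>0$, we have $0<C_1<\nu$ and $C_n=nC_1$.
\end{lem}
\begin{proof}
Take $\mu\le\delta^3$ so small that $\eta<\delta$ and $H_1,H_2<1/2$ at $E$. Along a path
near $E$, a quadratic Lyapunov function $V$ of this sink satisfies
$\dot V\le-c_1|x-E|^2+c_2|x-E||u|\le c_3|u|^2$ with positive constants. Hence $C_1>0$.

By (SN), for every $\varepsilon>0$ there is a finite piece of an orbit of $f(\cdot,0)$ that
starts within $\varepsilon$ of the origin and ends outside $Q_1$. As $\mu\to0$, its action
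for $f(\cdot,\mu)$ tends to zero, and the cost of joining $E$ to its initial point becomes
$O(\varepsilon)$. Thus, $C_1\to0$ as $\mu\to0$, and we may assume
\[
C_1<\min\{\nu,\ \kappa\delta^3/2,\ \kappa^3/(18K^2)\}.
\]

Letting all cells follow one path shows that $C_n\le nC_1$. Suppose that a path $X$ from
$\bE$ leaves $Q_n$ with $I(X)<nC_1$. Since $Q_n$ is a compact subset of the open set $N^n$,
we can stop the path outside $Q_n$ before it leaves $N^n$. Lemma~\ref{average} gives
$s<\delta^3$ along the path, so $\bar x$ ends outside $Q_1$. The same lemma now yields
$nC_1\le nI(\bar x)\le I(X)$, a contradiction.
\end{proof}

\subsection{The exit time}
\begin{proof}[Proof of Theorem~\ref{main}]
Fix $\mu$ as in the proof of Lemma~\ref{cost}. We show in four steps that
\begin{equation}\label{exit}
\tau:=\tau(\B(\bE),X_0)\asymp\exp\{C_n/\sigma^2\}.
\end{equation}
The arguments are standard. We include them because the basin may be unbounded and has an
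invariant boundary, so the classical exit theorem does not apply to it directly.

\begin{enumerate}
\item \emph{Orbits in the box.}
Let $R$ consist of the points whose forward orbits stay in $Q_n$ and converge to $\bE$. Let
$Z\supset\Gamma$ consist of the points of $Q_n$ whose orbits leave $Q_n$. Both sets are
open in $Q_n$. For $R$, this is because orbits that start near a point of $R$ also converge
to $\bE$ and avoid $\Gamma$.

A point of $Q_n\setminus(R\cup Z)$ lies outside $\B(\bE)$. Along its orbit $s\to0$, so its
$\omega$-limit set consists of synchronous orbits and, by (SN), contains $\bS$. The outgoing
orbit in (SN) shows that $U(\bS)=0$. Since $U$ is continuous and does not decrease along
orbits,
\begin{equation}\label{U}
U\le C_n\ \text{ on }R,\qquad U=0\ \text{ outside }R .
\end{equation}

\item \emph{The lower bound.}
For $0<c<C_n$, let $G_0$ be the set of points that can be reached from $\bE$ with action
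less than $c$. It is open, connected, and forward invariant. On its closure
$U\ge C_n-c>0$, so this closure lies in $R$ by \eqref{U}. Take an open ball about $X_0$
whose closure lies in $\B(\bE)$, and let $G$ be the union of $G_0$ and the forward orbits
of the points of this ball. These orbits enter $G_0$ within a bounded time, so $G$
satisfies the hypotheses of (LD2). Therefore, for all $c<C_n$ and $h>0$, we have
$\tau>\exp\{(c-h)/\sigma^2\}$ with high probability.

\item \emph{Leaving the box.}
Let $\theta$ be the exit time from $Q_n$. Fix $0<h<n\nu-C_n$ and put
$t_\sigma=\exp\{(C_n+h)/\sigma^2\}$. By \eqref{U}, each $X\in Q_n$ is joined to the
complement of $Q_n$ by a path with $\frac12\int|u|^2dt<C_n+h/2$. By Gronwall's inequality,
all solutions of \eqref{net} that start near $X$ follow this path out of $Q_n$, provided
$\sigma W$ stays close enough to $\int_0^tu$. By (LD1) and compactness, there is $T$ such
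that, for small $\sigma$,
\[
\inf_{X\in Q_n}\Prob_X\{\theta\le T\}\ge\exp\{-(C_n+h/2)/\sigma^2\}.
\]
The Markov property at the times $T,2T,\dots$ now gives $\theta\le t_\sigma$ with high
probability, uniformly in the initial point.

\item \emph{Leaving the basin.}
Suppose first that $X_0$ belongs to $R_0=R\cap\{H_1,H_2,H_3<1/2\}$, which is a neighborhood
of $\bE$. The generator of \eqref{net} maps $\Psi_j=\exp\{\nu n(2H_j-1)/\sigma^2\}$ to
\[
\frac{2\nu n}{\sigma^2}\,\Psi_j\Big(\nabla H_j\cdot b+\nu n|\nabla H_j|^2
+\frac{\sigma^2}{2}\Delta H_j\Big).
\]
For small $\sigma$, this is negative on $Q_n\cap\{H_j\ge1/2\}$ by \eqref{inward}. On the
rest of $Q_n$ it is $O(\sigma^{-2})$, because $\Psi_j\le1$ there. Dynkin's formula at the
time $\min\{\theta,t_\sigma\}$ gives
\[
\Prob\{\theta\le t_\sigma,\ H_j(X(\theta))=1\}
\le e^{-\nu n/\sigma^2}\big(1+O(\sigma^{-2})\,t_\sigma\big)\longrightarrow0 .
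\]
So, with high probability, $\theta\le t_\sigma$ and $X(\theta)\in\Gamma$. We finish with
Wa\.zewski's connectedness argument \cite{Waz}. The curve $X([0,\theta])\subset Q_n$ meets
both of the disjoint relatively open sets $R$ and $Z$, and so it contains a point of
neither. This point lies outside $\B(\bE)$, whence $\tau\le t_\sigma$.

These estimates are uniform over $R_0$. A solution starting at any $X_0\in\B(\bE)$ lies in
$R_0$ at a suitable fixed time $T_0$ with high probability, and then
$\tau\le T_0+t_\sigma$ with high probability. As $h$ can be arbitrarily small,
\eqref{exit} follows.
\end{enumerate}

Applying \eqref{exit} to one cell and to $n$ cells, with the same $\delta$, and using
Lemma~\ref{cost}, we obtain \eqref{result} with $C=C_1$. Being the exit exponent of a
single cell, $C$ depends only on $f(\cdot,\mu)$. Finally, the network influenced the choice
of $\delta$, $\nu$, and $\mu_0$ only through the inclusion $Q_n\subset N^n$ in
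\eqref{inclusion}, which is automatic when $N=\R^2$.
\end{proof}

\section{The size of the network}\label{size}

In Theorem~\ref{main}, the number of cells is fixed before the distance to the
bifurcation. The first example shows that this is no restriction for the reduced system
analyzed in \cite{MZ}. The second shows that, for general cells, the order cannot be
reversed.

\begin{ex}
Let $f=(x_1^2-\mu,\,-x_2)$. The voltages do not depend on the gating variables. In terms of
$z_i=x_1^{(i)}/\sqrt\mu$ and the time $\sqrt\mu\,t$, they satisfy
\[
\dot z_i=z_i^2-1-\tilde g\,(Lz)_i+\tilde\sigma\dot w_i,\qquad
\tilde g=g\mu^{-1/2},\quad\tilde\sigma=\sigma\mu^{-3/4}.
\]
This is the reduced system of \cite{MZ}. Because $\mu$ has been scaled out,
Theorem~\ref{main} covers it for every $n$ and all sufficiently large $\tilde g$. The
exponent of one cell is $2\int_{-1}^1(1-z^2)\,dz=8/3$, so for the network
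$\tau\asymp\exp\{8n/(3\tilde\sigma^2)\}$.
\end{ex}

\begin{ex}\label{counter}
Let $f=(x_1^2-\mu,\ x_2^2-x_2)$ on the square $[-1,1]^2$. Outside the square $f$ is
arbitrary and may, for instance, have a stable limit cycle. Conditions \eqref{nondeg} hold.
Fix $0<\mu<1$ and start the network at $\bE$.

As long as all cells are in the square, the voltages form a gradient system with potential
\[
\frac g2\,v^\T Lv+\sum_i\Phi(v_i),\qquad\Phi(r)=\int_{-\sqrt\mu}^r(\mu-z^2)\,dz .
\]
By the comparison principle, the cube $(-1,0)^n$ is forward invariant and its closure is
attracted to the rest state. As $g\to\infty$, the minimum of the potential on the boundary
of the cube tends to $n\min\{\Phi(-1),\Phi(0)\}$, which exceeds $1$ for large $n$. The
action of a path of a gradient system is at least twice the increase of the potential.
Thus, for large $n$ and then large $g$, (LD2) shows that this gradient system stays in the
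cube until time $\exp\{1/\sigma^2\}$ with high probability.

Meanwhile, the gating variables are independent scalar diffusions in the potential
$x_2^2/2-x_2^3/3$, whose values at $1$ and $-1$ are $1/6$ and $5/6$. By the
one-dimensional exit law \cite[Chapter~4]{FW}, with high probability one of them reaches
$1$ before any reaches $-1$, and does so by time $\exp\{(1/3+h)/\sigma^2\}$. At that moment
the network is outside $\B(\bE)$, because the deterministic flow keeps all cells in the
square and keeps this gating variable equal to $1$. Hence the exponent of the network is at
most $1/3$ for all large $g$, and \eqref{result} fails for large $n$.
\end{ex}

\section{Discussion}\label{discussion}

The factor $n$ in the exit exponent comes from the two inequalities in \eqref{two}: the
mean feels the deviations only to second order, and the deviations are damped. The
saddle-node bifurcation serves to make the cost of escape small and to confine the escape
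to a region where these inequalities hold. The graph enters only through the condition
$g\mathfrak a\ge\gamma$. This condition is sufficient, and we make no claim that it is
sharp.

Section~5 of \cite{MZ} points out, by a linear analysis, that coupling through the voltage
alone may fail to suppress noise. Example~\ref{counter} shows a nonlinear form of the same
limitation. Gap junctions make a collective escape $n$ times more expensive, but they need
not prevent a single cell from escaping through its uncoupled variable. The theorem applies
when the collective route is the cheaper one. This is always so for a given network close
enough to the bifurcation, and it is so uniformly in $n$ when \eqref{bounds} holds in the
whole plane.

\end{document}
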